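# An Elementary Proof of the Mutual Information Formula for Double-Scattering Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mutual information of a multiple-input multiple-output (MIMO) multiple access channel with $K$ transmitters, $N$ receive antennas and double-scattering fading built from complex Gaussian matrices. Hoydis, Couillet and Debbah found a deterministic approximation of this quantity. They showed that it is tight, almost surely and in the mean, for fixed $K$ and noise level, correlation and covariance matrices satisfying a norm bound, and proportionally growing dimensions. We give a short, self-contained proof of their theorem, including existence and uniqueness for its fixed-point equations. The proof bounds the expectations of one determinant and of its reciprocal, and then applies Markov's inequality. It needs no Stieltjes transform and no limit theorem of random matrix theory. It also gives an explicit error bound at every finite size. Under the same assumptions, the error in the normalized mutual information is $O(\log N/N)$, even if the dimensions do not grow proportionally.

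## I. Introduction

A MIMO channel can have low rank even when its antennas are weakly correlated, because the signal may have to pass through a small number of scatterers. The double-scattering model [1] describes this effect by a product of two independent Gaussian matrices and three correlation matrices. The product is not Gaussian, which makes its mutual information harder to analyze than that of a Rayleigh channel.

At finite size, Shin and Lee [2] bounded the ergodic capacity from above by expanding the expected determinant in minors. Bounds for the multiple access channel (MAC) were obtained in [3]. In the large system limit, Müller [4] used free probability to treat a model without transmit and receive correlation. The correlated MAC was solved by Hoydis, Couillet and Debbah [5], whose Theorems 1 and 2 express the mutual information through $3K$ implicit equations. Their proof, sketched in [5] and detailed in [6], applies the deterministic equivalent of the Kronecker channel [7] twice, once with random correlation matrices. It therefore rests on the Stieltjes transform analysis of [7] and on a further argument that controls a random fixed point. Uniqueness is derived from the theory of standard interference functions [8]. For one transmitter, Zhang and Song [9] later gave a proof by Gaussian integration by parts and the Poincaré–Nash inequality, with a sharper error term and a central limit theorem.

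The proofs that we know for the correlated model all pass through the resolvent of the channel Gram matrix. One shows that certain traces nearly satisfy the implicit equations, deduces that they are close to the exact solution, and then recovers the logarithm of the determinant.

In this paper, we prove Theorems 1 and 2 of [5] without these steps. The argument consists of two elementary lemmas and a change of scale. It works at finite size, for arbitrary nonnegative definite correlation matrices, and the limit statements follow under the norm assumption of [5]. We do not revisit the water-filling solution or the results on MMSE detection in [5].

The idea is as follows. Let $D$ be the determinant whose logarithm is the mutual information, and let $\bar D$ be its proposed approximation. If $\mathbb E[D/\bar D]$ and $\mathbb E[\bar D/D]$ both grow at most polynomially in $N$, then $\log D-\log\bar D$ is of order at most $\log N$. In each expectation, the Gaussian matrices can be integrated out one at a time. The implicit equations say exactly that one number $m_k$ serves as the scale for both matrices of transmitter $k$ and as a logarithmic derivative of the determinant that remains.

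The ingredients have precedents. The expansion of $\mathbb ED$ in minors is the one used in [2]. The reduction of an expected reciprocal determinant to a scalar integral appears in Soshnikov and Fyodorov [10, eqs. (21)–(25)]. They treat uncorrelated Wishart matrices and note that the exponential rate agrees with the Marchenko–Pastur law. Sums of two correlated Wishart matrices are treated in [11]. Comparing the coefficients of a polynomial with its values, as we do with Lemma 1, is familiar from the capacity method of Gurvits [12] and its extension in [13]. Our contribution is to bound both expectations directly by the fixed-point formula, closely enough that the theorem follows. We have not found this argument in the literature.

## II. System model

Transmitter $k\in\{1,\dots,K\}$ has $n_k$ antennas and sends $\mathbf x_k\sim\mathcal{CN}(\mathbf 0,\mathbf Q_k)$ through $N_k$ scatterers. The receiver has $N$ antennas and observes $\mathbf y=\sum_k\mathbf H_k\mathbf x_k+\mathbf n$, with noise $\mathbf n\sim\mathcal{CN}(\mathbf 0,\rho\mathbf I)$, $\rho>0$, and

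$$
\mathbf H_k=\frac1{\sqrt{N_kn_k}}\,\mathbf R_k^{1/2}\,\mathbf W_{1,k}\,\mathbf S_k^{1/2}\,\mathbf W_{2,k}\,\mathbf T_k^{1/2}. \tag{1}
$$

The matrices $\mathbf R_k,\mathbf S_k,\mathbf T_k$ are deterministic and Hermitian nonnegative definite, of sizes $N,N_k,n_k$. The $2K$ matrices $\mathbf W_{1,k}\in\mathbb C^{N\times N_k}$ and $\mathbf W_{2,k}\in\mathbb C^{N_k\times n_k}$ are independent and *standard Gaussian*, meaning that their entries are i.i.d. $\mathcal{CN}(0,1)$. The normalized mutual information is

$$
I_N(\rho)=\frac1N\log\det\Big(\mathbf I+\frac1\rho\sum_{k=1}^K\mathbf H_k\mathbf Q_k\mathbf H_k^{\mathsf H}\Big). \tag{2}
$$

Put $\tilde{\mathbf T}_k=\mathbf T_k^{1/2}\mathbf Q_k\mathbf T_k^{1/2}$. If one of $\mathbf R_k,\mathbf S_k,\tilde{\mathbf T}_k$ vanishes, transmitter $k$ contributes nothing to (2) and is deleted from all formulas. We therefore take these matrices to be nonzero, as the positivity statement of [5, Theorem 1] also requires. The mean total received signal-to-noise ratio is

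$$
\omega=\sum_{k=1}^K\omega_k,\qquad 
\omega_k=\frac{\operatorname{tr}\mathbf R_k\,\operatorname{tr}\mathbf S_k\,\operatorname{tr}\tilde{\mathbf T}_k}{\rho N_kn_k}. \tag{3}
$$

## III. Main results

Limits refer to a sequence of models indexed by $N$, with $K$ and $\rho$ fixed. The dimensions $N_k$ and $n_k$ may depend on $N$ in any way, which includes the proportional regime of [5]. For the limit statements we use the assumption of [5] on the spectral norms.

**A 1.** For every $k$, the norms $\|\mathbf R_k\|$, $\|\mathbf S_k\|$ and $\|\mathbf T_k\mathbf Q_k\|$ remain bounded as $N\to\infty$.

The first theorem defines the parameters of the approximation. It holds for all dimensions and does not need A 1.

**Theorem 1 (Fundamental equations).** *For every $\rho>0$, the system*

$$
\begin{aligned}
\bar g_k&=\frac1{n_k}\operatorname{tr}\tilde{\mathbf T}_k\big(\mathbf I+g_k\tilde{\mathbf T}_k\big)^{-1},\\
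g_k&=\frac{\delta_k}{n_k}\operatorname{tr}\mathbf S_k\big(\mathbf I+\bar g_k\delta_k\mathbf S_k\big)^{-1},\\
\delta_k&=\frac1{N_k}\operatorname{tr}\mathbf R_k\Big(\rho\mathbf I+\sum_{i=1}^K\frac{n_i\bar g_ig_i}{N_i\delta_i}\mathbf R_i\Big)^{-1},
\end{aligned}\qquad 1\le k\le K, \tag{4}
$$

*has exactly one solution with all $\bar g_k,g_k,\delta_k>0$.*

With this solution, define

$$
\begin{aligned}
\bar I_N(\rho)={}&\frac1N\log\det\Big(\mathbf I+\frac1\rho\sum_{k=1}^K\frac{n_k\bar g_kg_k}{N_k\delta_k}\mathbf R_k\Big)\\
&+\frac1N\sum_{k=1}^K\Big[\log\det(\mathbf I+\bar g_k\delta_k\mathbf S_k)+\log\det(\mathbf I+g_k\tilde{\mathbf T}_k)-2n_kg_k\bar g_k\Big].
\end{aligned} \tag{5}
$$

The next theorem contains [5, Theorem 2], together with the finite-size inequality from which we derive it.

**Theorem 2 (Mutual information).** *For all dimensions and all $\rho>0$,*

$$
\mathbb E\,e^{N|I_N(\rho)-\bar I_N(\rho)|}\le\Lambda,\qquad 
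\Lambda=(e^2N)^K+e\,(1+3\omega)^{2K}. \tag{6}
$$

*If $K$ and $\rho$ are fixed and A 1 holds, then as $N\to\infty$,*

$$
\begin{aligned}
(i)\quad& I_N(\rho)-\bar I_N(\rho)\to0\quad\text{almost surely},\\
(ii)\quad& \mathbb EI_N(\rho)-\bar I_N(\rho)\to0.
\end{aligned}
$$

*Both differences are $O(\log N/N)$, the first one almost surely.*

**Remark III.1.** The rate in $(ii)$ is not always optimal. For $K=1$, A 1, proportional dimensions and normalized traces bounded away from zero, [9, Theorem 1] gives $O(N^{-2})$. The bound (6) is coarser, but it depends on the model only through $N$, $K$ and $\omega$.

Since $\omega$ involves only traces, the approximation is uniform over all inputs that satisfy a power constraint.

**Corollary 1 (Power allocation).** *Fix $K$, $\rho$ and $P_1,\dots,P_K$, and let $\|\mathbf R_k\|,\|\mathbf S_k\|,\|\mathbf T_k\|$ be bounded. Then $\mathbb EI_N(\rho)-\bar I_N(\rho)=O(\log N/N)$ uniformly over all covariance matrices with $\operatorname{tr}\mathbf Q_k\le n_kP_k$. Hence any maximizer of $\bar I_N(\rho)$ on this set maximizes $\mathbb EI_N(\rho)$ up to $O(\log N/N)$.*

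## IV. Numerical example

The following case can be computed by hand. Let $K=1$, $N_1=n_1=N$ and $\rho=1/4$, and let all correlation and covariance matrices be the identity. The solution of (4) is $(\bar g_1,g_1,\delta_1)=(1/2,1,2)$, so that $\bar I_N=3\log2-1$. For $D=e^{NI_N}$, two applications of the expansion (8) below give

$$
\mathbb ED=\sum_{j=0}^N\binom Nj^3(j!)^2\Big(\frac2N\Big)^{2j}.
$$

| $N$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\mathbb ED$ | 5 | 13 | 37.49 | 109.25 |
| $\bar D=e^{N\bar I_N}$ | 2.94 | 8.66 | 25.49 | 75.02 |
| $\mathbb ED/\bar D$ | 1.70 | 1.50 | 1.47 | 1.46 |

The ratios lie well below the general bound $e^2N$ given by (13).

## V. Conclusion

We have derived the mutual information formula of [5] from two expectations, those of the channel determinant and of its reciprocal. The argument gives a bound at every finite size. For fixed $K$ and $\rho$ under A 1, it gives an error $O(\log N/N)$ with no condition on the ratios of the dimensions. It relies on the Gaussian law of the two factors in (1), and it does not identify the fluctuations of the mutual information.

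## VI. Appendix

Besides textbook inequalities and the Borel–Cantelli lemma, we use the Cauchy–Binet formula, Brouwer's fixed-point theorem, Stirling's bound $j!\le e\sqrt j\,(j/e)^j$ for $j\ge1$, and the Gaussian integral

$$
\frac1{\det\mathbf Y}=\pi^{-N}\int_{\mathbb C^N}e^{-\mathbf v^{\mathsf H}\mathbf Y\mathbf v}\,d\mathbf v \tag{7}
$$

for positive definite $\mathbf Y$ of size $N$. For a nonnegative definite matrix $\mathbf M$, write

$$
\mu(\mathbf M)=\operatorname{tr}\mathbf M(\mathbf I+\mathbf M)^{-1},\qquad 
\kappa(\mathbf M)=e^{-\mu(\mathbf M)}\det(\mathbf I+\mathbf M).
$$

### A. Two lemmas

**Lemma 1 (Tangent bounds).** *Let $\mathbf M,\mathbf M_1,\dots,\mathbf M_K$ be nonnegative definite, the $\mathbf M_k$ being of equal size.*

*(a) Put $q(\mathbf u)=\det(\mathbf I+\sum_ku_k\mathbf M_k)$ and $\nu_k=\operatorname{tr}\mathbf M_k(\mathbf I+\sum_i\mathbf M_i)^{-1}$. Then $q(\mathbf u)\ge q(\mathbf 1)\prod_ku_k^{\nu_k}$ for all $u_1,\dots,u_K>0$.*

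*(b) For $u\ge0$, $\det(\mathbf I+u\mathbf M)\le\kappa(\mathbf M)\,e^{u\mu(\mathbf M)}$.*

*Proof.* (a) The Cauchy–Binet formula, applied to the block row $[\mathbf I,\sqrt{u_1}\mathbf M_1^{1/2},\dots,\sqrt{u_K}\mathbf M_K^{1/2}]$, shows that $q$ is a polynomial with nonnegative coefficients. Thus $q(\mathbf u)/q(\mathbf 1)=\mathbb E\prod_ku_k^{J_k}$ for some random integer vector $(J_k)$. Differentiating at $\mathbf u=\mathbf 1$ gives $\mathbb EJ_k=\nu_k$, and Jensen's inequality gives the claim.

(b) For each eigenvalue $t$ of $\mathbf M$,

$$
\frac{1+ut}{1+t}=1+\frac{(u-1)t}{1+t}\le\exp\frac{(u-1)t}{1+t}.
$$

Multiply over the eigenvalues. ∎

**Lemma 2 (Removing one Gaussian matrix).** *Let $\mathbf X\in\mathbb C^{N\times N}$ be positive definite, let $\mathbf Z\in\mathbb C^{N\times d}$, and let $\mathbf M\in\mathbb C^{n\times n}$ be nonnegative definite and nonzero. Write $m=\mu(\mathbf M)$ and $\kappa=\kappa(\mathbf M)$. For standard Gaussian $\mathbf W\in\mathbb C^{d\times n}$ and $\mathbf w\in\mathbb C^n$, put*

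$$
\mathbf Y=\mathbf X+\frac1m\mathbf Z\mathbf W\mathbf M\mathbf W^{\mathsf H}\mathbf Z^{\mathsf H},\qquad 
\xi=\frac1m\mathbf w^{\mathsf H}\mathbf M\mathbf w.
$$

*Then:*

*(a) $\mathbb E\det\mathbf Y\le e\sqrt N\,\kappa\,\det(\mathbf X+\mathbf Z\mathbf Z^{\mathsf H})$.*

*(b) $\mathbb E\det\mathbf Y^{-1}=\mathbb E\det(\mathbf X+\xi\,\mathbf Z\mathbf Z^{\mathsf H})^{-1}$.*

*(c) $\mathbb E\,\xi^{-\lambda m}\le\kappa^\lambda/(1-\lambda)$ for $0<\lambda<1$.*

*Proof.* (a) Let $\mathbf F=\mathbf Z^{\mathsf H}\mathbf X^{-1}\mathbf Z$, which has rank at most $N$, and let $\mathbf V=m^{-1/2}\mathbf F^{1/2}\mathbf W\mathbf M^{1/2}$. Then $\det\mathbf Y=\det\mathbf X\,\det(\mathbf I+\mathbf V\mathbf V^{\mathsf H})$. By unitary invariance of $\mathbf W$, we may take $\mathbf F$ and $\mathbf M$ diagonal when computing the expectation.

By Cauchy–Binet, $\det(\mathbf I+\mathbf V\mathbf V^{\mathsf H})$ is the sum of the squared moduli of all square minors of $\mathbf V$, the empty minor being $1$. A $j\times j$ minor of $\mathbf W$ is a sum of $j!$ orthonormal random variables, so its mean squared modulus is $j!$. Hence

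$$
\mathbb E\det\mathbf Y=\det\mathbf X\sum_{j=0}^N\frac{j!}{m^j}\,\sigma_j(\mathbf M)\,\sigma_j(\mathbf F), \tag{8}
$$

where $\sigma_j$ is the $j$th elementary symmetric function of the eigenvalues.

Lemma 1(b) gives $\sigma_j(\mathbf M)u^j\le\det(\mathbf I+u\mathbf M)\le\kappa e^{um}$. Taking $u=j/m$, we obtain

$$
\frac{j!}{m^j}\,\sigma_j(\mathbf M)\le\kappa\,\frac{j!\,e^j}{j^j}\le e\sqrt N\,\kappa\qquad(0\le j\le N),
$$

with $0^0=1$. Insert this in (8) and use $\det\mathbf X\sum_j\sigma_j(\mathbf F)=\det\mathbf X\det(\mathbf I+\mathbf F)=\det(\mathbf X+\mathbf Z\mathbf Z^{\mathsf H})$.

(b) For fixed $\mathbf v$, the vector $\mathbf W^{\mathsf H}\mathbf Z^{\mathsf H}\mathbf v$ has the law of $\|\mathbf Z^{\mathsf H}\mathbf v\|\,\mathbf w$. Thus $\mathbf v^{\mathsf H}\mathbf Y\mathbf v$ has the law of $\mathbf v^{\mathsf H}(\mathbf X+\xi\mathbf Z\mathbf Z^{\mathsf H})\mathbf v$. Apply (7) and exchange expectation and integral, the integrand being positive.

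(c) For $r>0$, Markov's inequality, (7) and Lemma 1(a) with a single matrix give

$$
\mathbb P(\xi\le r)\le e^m\,\mathbb Ee^{-\mathbf w^{\mathsf H}\mathbf M\mathbf w/r}
=\frac{e^m}{\det(\mathbf I+\mathbf M/r)}\le\frac{r^m}\kappa .
$$

So $U=1/(\kappa\xi^m)$ satisfies $\mathbb P(U\ge t)\le1/t$ for all $t>0$. Therefore $\mathbb EU^\lambda\le1+\int_1^\infty s^{-1/\lambda}ds=1/(1-\lambda)$. ∎

### B. Change of scale

Given any positive solution of (4), put

$$
m_k=n_kg_k\bar g_k,\qquad 
\mathbf A_k=\frac{m_k}{\rho N_k\delta_k}\mathbf R_k,\qquad 
\mathbf B_k=\bar g_k\delta_k\mathbf S_k,\qquad 
\mathbf C_k=g_k\tilde{\mathbf T}_k,
$$

and $p(\mathbf u)=\det(\mathbf I+\sum_ku_k\mathbf A_k)$. The three scalar factors have the product

$$
\frac{m_k}{\rho N_k\delta_k}\cdot\bar g_k\delta_k\cdot g_k=\frac{m_k^2}{\rho N_kn_k}. \tag{9}
$$

Multiplying the three equations (4) by $n_kg_k$, $n_k\bar g_k$ and $m_k/\delta_k$, respectively, gives

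$$
m_k=\mu(\mathbf C_k)=\mu(\mathbf B_k)=\operatorname{tr}\mathbf A_k\Big(\mathbf I+\sum_i\mathbf A_i\Big)^{-1}. \tag{10}
$$

In particular, Lemma 1(a) reads

$$
p(\mathbf u)\ge p(\mathbf 1)\prod_ku_k^{m_k}. \tag{11}
$$

### C. Proof of Theorem 1

*Existence.* Let $\tau_k=\operatorname{tr}\mathbf S_k(\mathbf I+\bar g_k\delta_k\mathbf S_k)^{-1}$. The second equation of (4) is $g_k=\delta_k\tau_k/n_k$. In the third equation, replace $n_i\bar g_ig_i/(N_i\delta_i)$ by $\bar g_i\tau_i/N_i$. The right-hand sides then define a continuous map of the box

$$
0\le\bar g_k\le\frac{\operatorname{tr}\tilde{\mathbf T}_k}{n_k},\qquad 
0\le g_k\le\frac{\operatorname{tr}\mathbf R_k\operatorname{tr}\mathbf S_k}{\rho N_kn_k},\qquad 
0\le\delta_k\le\frac{\operatorname{tr}\mathbf R_k}{\rho N_k}
$$

into itself, which has a fixed point by Brouwer's theorem. At this point $\bar g_k,\delta_k,\tau_k>0$, because $\tilde{\mathbf T}_k,\mathbf R_k,\mathbf S_k\ne\mathbf 0$. Hence $g_k>0$ and the replacement can be undone, so the fixed point solves (4).

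*Uniqueness.* Mark a second positive solution by primes, and write $\mathbf A_k'=\alpha_k\mathbf A_k$, $\mathbf B_k'=\beta_k\mathbf B_k$, $\mathbf C_k'=\gamma_k\mathbf C_k$. By (9), $\alpha_k\beta_k\gamma_k=(m_k'/m_k)^2$. Applying (11) to each solution gives

$$
\prod_k\alpha_k^{m_k}\le\frac{p(\alpha_1,\dots,\alpha_K)}{p(\mathbf 1)}\le\prod_k\alpha_k^{m_k'},
\qquad\text{so}\qquad
\sum_k(m_k'-m_k)\log\alpha_k\ge0. \tag{12}
$$

For $\mathbf M\ne\mathbf 0$, the function $\mu(t\mathbf M)$ is strictly increasing in $t>0$, while $\mu(t\mathbf M)/t$ is strictly decreasing. Suppose that $m_k'>m_k$. By (10), $\beta_k>1$, and then $m_k'=\mu(\beta_k\mathbf B_k)<\beta_km_k$. Likewise $m_k'<\gamma_km_k$. Thus $\beta_k\gamma_k>(m_k'/m_k)^2$, that is, $\alpha_k<1$. By symmetry, $m_k'<m_k$ implies $\alpha_k>1$.

Every $k$ with $m_k'\ne m_k$ therefore contributes a negative term to the sum in (12), and the other terms vanish. So $m_k'=m_k$ for all $k$, and (10) gives $\beta_k=\gamma_k=1$. The two solutions share the values of $g_k$, $g_k\bar g_k$ and $\bar g_k\delta_k$, and hence coincide. ∎

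### D. Proof of Theorem 2

Let $D=e^{NI_N(\rho)}$ and $\bar D=e^{N\bar I_N(\rho)}$. By (9) and (10),

$$
D=\det\Big(\mathbf I+\sum_k\mathbf G_k\Big),\qquad 
\bar D=p(\mathbf 1)\prod_k\kappa(\mathbf B_k)\,\kappa(\mathbf C_k),
$$

where

$$
\mathbf G_k=\frac1{m_k}\mathbf Z_k\mathbf W_{2,k}\mathbf C_k\mathbf W_{2,k}^{\mathsf H}\mathbf Z_k^{\mathsf H},\qquad 
\mathbf Z_k=\frac1{\sqrt{m_k}}\mathbf A_k^{1/2}\mathbf W_{1,k}\mathbf B_k^{1/2}.
$$

Both $\mathbf G_k$ and $\mathbf Z_k\mathbf Z_k^{\mathsf H}=m_k^{-1}\mathbf A_k^{1/2}\mathbf W_{1,k}\mathbf B_k\mathbf W_{1,k}^{\mathsf H}\mathbf A_k^{1/2}$ have the form treated in Lemma 2, since $m_k=\mu(\mathbf C_k)=\mu(\mathbf B_k)$.

*Step 1: the determinant.* Fix a positive definite $\mathbf X$. Apply Lemma 2(a) first to $\mathbf W_{2,k}$, conditionally on $\mathbf W_{1,k}$, and then to $\mathbf W_{1,k}$:

$$
\mathbb E\det(\mathbf X+\mathbf G_k)
\le e\sqrt N\,\kappa(\mathbf C_k)\,\mathbb E\det(\mathbf X+\mathbf Z_k\mathbf Z_k^{\mathsf H})
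\le e^2N\,\kappa(\mathbf B_k)\kappa(\mathbf C_k)\det(\mathbf X+\mathbf A_k).
$$

Use this for $k=1,\dots,K$ in turn, conditioning on $\mathbf X=\mathbf I+\sum_{i<k}\mathbf A_i+\sum_{i>k}\mathbf G_i$, which is independent of $\mathbf G_k$. The result is

$$
\mathbb E[D/\bar D]\le(e^2N)^K. \tag{13}
$$

*Step 2: its reciprocal.* Let $\xi_k$ and $\eta_k$ be distributed as the variable $\xi$ of Lemma 2 for $\mathbf M=\mathbf B_k$ and $\mathbf M=\mathbf C_k$, respectively. Take them independent of each other and of the channel. Applying Lemma 2(b) in the same order, the second time with $\mathbf Z=(\eta_k\mathbf A_k)^{1/2}$, gives

$$
\mathbb E\det(\mathbf X+\mathbf G_k)^{-1}
=\mathbb E\det(\mathbf X+\eta_k\mathbf Z_k\mathbf Z_k^{\mathsf H})^{-1}
=\mathbb E\det(\mathbf X+\xi_k\eta_k\mathbf A_k)^{-1}.
$$

Using this for each $k$ in turn, we get $\mathbb ED^{-1}=\mathbb E\,p(\xi_1\eta_1,\dots,\xi_K\eta_K)^{-1}$.

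Let $0<\lambda<1$. Since $p\ge1$ on the positive orthant, $p^{-1}\le p^{-\lambda}$ there. By (11), independence and Lemma 2(c),

$$
\mathbb ED^{-1}\le p(\mathbf 1)^{-\lambda}\prod_k\mathbb E\xi_k^{-\lambda m_k}\;\mathbb E\eta_k^{-\lambda m_k}
\le\frac{\bar D^{-\lambda}}{(1-\lambda)^{2K}}. \tag{14}
$$

*Step 3: choice of $\lambda$.* By (10), each of $\operatorname{tr}\mathbf A_k$, $\operatorname{tr}\mathbf B_k$, $\operatorname{tr}\mathbf C_k$ is at least $m_k$. By (3) and (9), their product is $m_k^2\omega_k$. So each of them is at most $\omega_k$, and $\log\det(\mathbf I+\mathbf M)\le\operatorname{tr}\mathbf M$ gives $\log\bar D\le3\omega$. With $1-\lambda=1/(1+3\omega)$, (14) yields

$$
\mathbb E[\bar D/D]\le(1+3\omega)^{2K}\,\bar D^{\,1/(1+3\omega)}\le e\,(1+3\omega)^{2K}. \tag{15}
$$

Since $e^{N|I_N-\bar I_N|}\le D/\bar D+\bar D/D$, adding (13) and (15) proves (6).

*Step 4: the limit.* Markov's and Jensen's inequalities applied to (6) give

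$$
\mathbb P\big(|I_N-\bar I_N|>\varepsilon\big)\le\Lambda e^{-N\varepsilon},\qquad 
\mathbb E|I_N-\bar I_N|\le\frac{\log\Lambda}N. \tag{16}
$$

Now $\operatorname{tr}\tilde{\mathbf T}_k=\operatorname{tr}\mathbf T_k\mathbf Q_k\le n_k\|\mathbf T_k\mathbf Q_k\|$, so that $\omega_k\le N\|\mathbf R_k\|\|\mathbf S_k\|\|\mathbf T_k\mathbf Q_k\|/\rho$. Under A 1, therefore, $\omega=O(N)$ and $\Lambda=O(N^{2K})$. The second bound in (16) proves $(ii)$ with its rate. With $\varepsilon=(2K+2)\log N/N$, the first bound is $O(N^{-2})$, and the Borel–Cantelli lemma proves $(i)$ with its rate. ∎

### E. Proof of Corollary 1

The power constraint gives $\operatorname{tr}\tilde{\mathbf T}_k\le\|\mathbf T_k\|\,n_kP_k$. Hence $\omega=O(N)$ uniformly over the feasible set, and the first claim follows from (16). Applying it at a maximizer of $\bar I_N$ and at any other feasible point gives the second claim. ∎
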